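# On the Equivalence of Optimal Recommendation Sets and Sequentially Optimal Query Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Viappiani and Boutilier proved that an optimal recommendation set of size $k$ is an optimal choice query of size $k$, under both minimax regret and Bayesian expected utility. Their theorem is myopic: it values a query as if no other query could follow.

We extend the equivalence to any number $T$ of queries. Under structural conditions on the belief, a knockout tournament on an optimal recommendation set of size $1+T(k-1)$ is exactly optimal among all adaptive policies, including those that ask for full rankings. Under minimax regret, this holds for every utility space defined by bounds on utility differences, and for an arbitrary utility space once the user has an outside option of unknown value. In the Bayesian framework, it holds for independent, stochastically ordered utilities, and for like/dislike utilities with arbitrary correlation.

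We also show where the equivalence stops. If any type of constraint other than difference bounds is admitted, $T$ queries can outperform every set of fewer than $k^T$ items, the largest separation possible. Among independent priors with regular marginals, stochastic ordering is necessary if the equivalence is to survive rescaling of utility. Approximate versions hold under logistic noise and for all independent priors.

*Keywords:* preference elicitation, recommendation sets, minimax regret, sequential value of information, adaptivity.

## 1. Introduction

A recommender that displays several items does two things at once. It offers the user something to take, and it learns from what she takes. Viappiani and Boutilier [14, Theorems 8 and 25] showed that, with noiseless responses, one set is best for both purposes. They measured learning by the quality of the recommendation made immediately after the response.

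A conflict between exploration and exploitation, however, usually takes several rounds to appear. A query can be useful because it determines what to ask next. The sequential problem has been formulated as a partially observable Markov decision process [4] and as a robust optimization problem [13], and both formulations are demanding. We ask when it too reduces to the choice of one recommendation set.

### 1.1. Myopic and Sequential Elicitation

Suppose we may ask $T$ choice queries of size $k$. Throughout, let

$$m=1+T(k-1).$$

Each query eliminates $k-1$ items, so we can find the user's favorite among any $m$ items. On the other hand, there are at most $k^T$ sequences of responses, so the final recommendation lies in a set of at most $k^T$ items. Hence $T$ queries are worth at least a set of size $m$ and at most a set of size $k^T$.

For $T=1$ the two sizes agree, which gives the myopic equivalence. As $T$ grows they become exponentially far apart.

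### 1.2. Our Contributions

- **Minimax regret.** We prove that $T$ queries are worth exactly a set of size $m$ whenever the utility space has a *floor* (Theorem 4). This covers any combination of interval, monotonicity and Lipschitz constraints with earlier responses. Every utility space acquires a floor when an outside option is added, and this changes the regret of no recommendation set.
- **A dichotomy.** Adding any other type of constraint to difference bounds, convex or not, raises the set size needed in the worst case from $m$ to $k^T$ (Theorem 7).
- **Bayesian elicitation.** We prove the same identity, in the stronger sense of stochastic dominance, for ordered and for dichotomous beliefs (Theorem 12). For ordered beliefs, one myopic policy is optimal at every round for both recommendation and elicitation. Theorem 16 gives a converse.
- **Robustness.** For these beliefs, logistic noise costs at most $\lceil\log_k m\rceil$ times the known one-step bound (Theorem 15). For any independent nonnegative utilities, the knockout attains a fraction $1-1/e$ of the sequential optimum (Theorem 17).

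Unlike the myopic theorem, the exact sequential identity needs a hypothesis on the belief. Theorems 7 and 16 show that this is unavoidable. In particular, the identity fails for general polytopes of linear utilities.

### 1.3. Outline

Section 2 gives definitions and reviews earlier results. Section 3 treats minimax regret, and Section 4 treats the Bayesian framework. Section 5 discusses open questions, and Section 6 concludes. The dichotomy is proved in Appendix A.

## 2. Background

### 2.1. Utility Uncertainty and Recommendation Sets

Let $X$ be a finite set of items, and let $k\ge2$ and $T\ge 1$. A utility function is a map $u:X\to\mathbb R$. For nonempty $S\subseteq X$, write $u(S)=\max_{x\in S}u(x)$. The symbols $\vee$ and $\wedge$ denote pointwise maximum and minimum.

**Definition 1.** A *utility space* is a nonempty closed set $W\subseteq\mathbb R^X$ that is invariant under adding constants and on which all differences $u(y)-u(x)$ are bounded.

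Adding a constant affects neither regret nor responses, so any compact set of utility functions can be treated as a utility space. Following [14], setwise max regret and setwise minimax regret are

$$\mathrm{SMR}(S;W)=\max_{u\in W}\,[u(X)-u(S)],\qquad \mathrm{SMMR}_n(W)=\min_{1\le|S|\le n}\mathrm{SMR}(S;W).$$

A Bayesian *belief* $\theta$ is a distribution of $u$ under which every $u(x)$ is integrable. The noiseless expected utility of selection and its optimum are

$$\mathrm{EUS}(S;\theta)=\mathbb E\,u(S),\qquad \mathrm{EUS}^*_n(\theta)=\max_{1\le|S|\le n}\mathrm{EUS}(S;\theta).$$

### 2.2. Query Policies

A query displays a set of items. The response to a *choice query* names one of them, the *winner*. The response to a *ranking query* lists them all, with the winner first. In both cases the other displayed items are *rejected*.

**Definition 2.** A *policy* asks a bounded number of queries, chosen adaptively and possibly at random. It then recommends a nonempty set $Y$, worth $u(Y)$ to the user. A *run* records the queries, the responses and $Y$. Its *footprint* $D$ consists of $Y$ and all items rejected at least once. A *$(k,T)$-policy* asks at most $T$ queries of size at most $k$ and recommends one item.

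A policy has *footprint at most $n$* if $|D|\le n$ on every run. Every $(k,T)$-policy has footprint at most $m$. Our bounds on competing policies use only the footprint, so they also cover queries of varying size and repeated queries.

Let $\mathrm{WR}^*_{k,T}(W)$ be the least worst-case regret of a $(k,T)$-policy with choice queries. The worst case ranges over $u\in W$ and all runs consistent with $u$, with ties resolved arbitrarily as in [14]. Let $\mathrm{EPU}^*_{k,T}(\theta)$ be the greatest expected utility of such a policy under noiseless responses. For $T=1$ these are the optimal query values of [14].

A *knockout on $S$* repeatedly displays $k$ surviving items of $S$, or all of them if fewer remain. It discards the rejected items and recommends the last survivor.

**Proposition 1.** *For every utility space $W$ and belief $\theta$,*

$$\mathrm{SMMR}_{k^T}(W)\le \mathrm{WR}^*_{k,T}(W)\le \mathrm{SMMR}_m(W),$$

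$$\mathrm{EUS}^*_{m}(\theta)\le \mathrm{EPU}^*_{k,T}(\theta)\le \mathrm{EUS}^*_{k^T}(\theta).$$

**Proof.** If $|S|\le m$, a knockout on $S$ uses at most $T$ queries and yields $u(S)$. Conversely, a randomized policy is a mixture of deterministic ones, and a deterministic policy recommends from a fixed set of at most $k^T$ items. □

### 2.3. Related Approaches

Cohn, Singh and Durfee [5] showed that choice queries are myopically optimal among all questions with $k$ responses. They also showed that this fails for trees of choice queries, and that it is restored if the user can be asked which of $k$ *sets* contains her best option. The counting bound in Proposition 1 belongs to that line of work. Astudillo et al. [3] bounded the one-step loss from using the noiseless optimal set under logistic noise. Wu and Gardner [16] computed the one-step value exactly for Gaussian beliefs with probit responses.

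Two earlier results are close to our positive theorems. Sukharev [12] proved that adaptive function evaluations do not improve the worst-case guarantee in Lipschitz maximization. His adversary answers as a constant function would and hides a peak elsewhere. Lemma 3 develops this idea for comparisons, and for spaces that need not contain any constant function.

H. Wu [15] proved that, with randomly ranked items and $T$ exact pairwise comparisons, a knockout on $T+1$ items maximizes the probability of returning one of the top $r$. That result is a special case of Lemma 11, which also allows unequal priors, correlation, larger queries, rankings and noise.

## 3. Sequential Recommendation and Elicitation under Minimax Regret

We first describe the utility spaces of interest. We then prove the equivalence and its converse, and close with an example and algorithmic consequences.

### 3.1. Utility Spaces with a Floor

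**Definition 3.** A utility space $W$ is *pairwise* if it is defined by *difference bounds* $u(y)-u(x)\le c$, with constants of either sign. It is *closed under outside options* if $u\vee t\in W$ for all $u\in W$ and $t\in\mathbb R$.

Lipschitz conditions, dominance relations, and responses to choice or ranking queries are all difference bounds. Up to an additive constant, intervals $l_x\le u(x)\le h_x$ amount to the bounds $u(y)-u(x)\le h_y-l_x$. A pairwise space thus stays pairwise throughout elicitation.

**Definition 4.** A function $\alpha:X\to(-\infty,0]$ is a *floor* of $W$ if:

1. there is a map $\sigma:X\to X$ with $u(z)\le u(\sigma(z))+\alpha(z)$ for all $u\in W$ and $z\in X$; and
2. $u\vee\alpha\in W$ for all $u\in W$.

Invariance under constants gives $u\vee(\alpha+t)\in W$ for all $t$. Taking $t$ large shows that $\alpha\in W$.

**Proposition 2.** *Pairwise spaces have floors, and so do spaces closed under outside options.*

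**Proof.** In the second case, take $\alpha=0$ and let $\sigma$ be the identity.

In the first case, put $c(y,x)=\max_{u\in W}[u(y)-u(x)]$. Then $c(x,x)=0$, the function $c$ satisfies the triangle inequality, and

$$W=\{u:\ u(y)-u(x)\le c(y,x)\text{ for all }x,y\}.$$

By the triangle inequality, $c(\cdot,x)\in W$ for each $x$. Difference bounds are preserved by $\wedge$ and $\vee$. Hence $\alpha(z)=\min_x c(z,x)$ lies in $W$ and satisfies condition 2. Also $\alpha(z)\le c(z,z)=0$. Condition 1 holds when $\sigma(z)$ is a minimizer of $c(z,\cdot)$. □

### 3.2. The Connection between SMR and Sequential WR

The next lemma produces a feasible user who looks like $\alpha$ on a prescribed set $D$, but for whom $D$ is a poor recommendation.

**Lemma 3 (Regret-based Floor Lemma).** *Let $\alpha$ be a floor of $W$. For every nonempty $D\subseteq X$ there are $v\in W$ and $t\in\mathbb R$ such that $v\ge\alpha+t$, with equality on $D$, and*

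$$v(X)-v(D)\ \ge\ \mathrm{SMR}(\sigma(D);W)\ \ge\ \mathrm{SMMR}_{|D|}(W).$$

**Proof.** Let $u\in W$ attain $\mathrm{SMR}(\sigma(D);W)$. Set $t=u(\sigma(D))$ and $v=u\vee(\alpha+t)\in W$. For $z\in D$,

$$u(z)\le u(\sigma(z))+\alpha(z)\le t+\alpha(z),$$

so $v(z)=\alpha(z)+t\le t$. Therefore $v(X)-v(D)\ge u(X)-t=\mathrm{SMR}(\sigma(D);W)$. Finally, $|\sigma(D)|\le|D|$. □

**Theorem 4.** *Let $W$ have a floor. Then:*

- *every policy with footprint at most $n$, using choice or ranking queries, has worst-case regret at least $\mathrm{SMMR}_n(W)$;*
- *a knockout on an optimal recommendation set of size $m$ is an optimal $(k,T)$-policy, and*

$$\mathrm{WR}^*_{k,T}(W)=\mathrm{SMMR}_{1+T(k-1)}(W).$$

**Proof.** Consider any run in which the responses are consistent with $\alpha$. Let $D$ be its footprint, and take $v$ and $t$ from Lemma 3.

In each query, the rejected items lie in $D$, where $v=\alpha+t$. At the winner, $v\ge\alpha+t$. So the run is also consistent with $v$. Since $Y\subseteq D$, the regret under $v$ is at least $v(X)-v(D)\ge\mathrm{SMMR}_n(W)$.

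The second claim follows by taking $n=m$ and applying Proposition 1. □

One fixed user, $\alpha$, thus prevents every policy from certifying a smaller regret, at every horizon.

The theorem also applies to an arbitrary space $W$, such as a polytope of linear utilities, after one modification. Let $W^+=\{u\vee t:u\in W,\ t\in\mathbb R\}$. This describes a user with an outside option of unknown value, who is indifferent among the items that are worse than it.

**Corollary 5.** *For every utility space $W$, we have $\mathrm{WR}^*_{k,T}(W^+)=\mathrm{SMMR}_m(W)$. This is the largest value of $\mathrm{WR}^*_{k,T}(W')$ over all spaces $W'$ with $\mathrm{SMR}(\cdot;W')=\mathrm{SMR}(\cdot;W)$.*

**Proof.** The space $W^+$ contains $W$, and replacing $u$ by $u\vee t$ cannot increase $u(X)-u(S)$. So the two spaces have the same SMR. Apply Theorem 4 to $W^+$ and Proposition 1 to $W'$. □

For additive models with $b$ attributes, the same lemma shows that attribute-by-attribute knockouts are optimal up to a factor $b$ in the number of queries.

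**Corollary 6.** *Let $X=X_1\times\dots\times X_b$. Let $W$ consist of all functions $\sum_j u_j(x_j)$ with $u_j\in W_j$, where each $W_j$ has a floor $\alpha_j$. Then*

$$\mathrm{WR}^*_{k,bT}(W)\le\sum_j\mathrm{SMMR}_m(W_j)\le\mathrm{WR}^*_{k,T}(W).$$

**Proof.** For the left inequality, run a knockout on an optimal set for each attribute while holding the other attributes fixed.

For the right inequality, respond according to $\alpha=\sum_j\alpha_j$. Apply Lemma 3 to the projection of the footprint $D$ on each $X_j$, obtaining $v_j$ and $t_j$. Then $v=\sum_jv_j\ge\alpha+\sum_jt_j$, with equality on $D$, so the run is consistent with $v$. Under $v$, the regret of the recommended item is the sum of its regrets in the attributes, and the $j$th term is at least $\mathrm{SMMR}_m(W_j)$. □

### 3.3. A Dichotomy for Constraint Types

Can the class of pairwise spaces be enlarged by admitting one more type of constraint?

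**Definition 5.** Let $R\subseteq\mathbb R^p$ be a utility space on $p$ items. An *$R$-constraint* has the form

$$(u(z_1)+c_1,\dots,u(z_p)+c_p)\in R,$$

with distinct items $z_i$ and real offsets $c_i$. Let $\mathcal W(R)$ be the class of utility spaces, on any finite item set, defined by finitely many difference bounds and $R$-constraints.

For example, $R$ may compare two utility differences, or compare an item with a lottery. It need not be convex.

**Theorem 7.** *Exactly one of the following holds.*

- *$R$ is pairwise, and $\mathrm{WR}^*_{k,T}(W)=\mathrm{SMMR}_m(W)$ for all $k$, $T$ and $W\in\mathcal W(R)$.*
- *$R$ is not pairwise, and for all $k$ and $T$ some $W\in\mathcal W(R)$ satisfies $\mathrm{WR}^*_{k,T}(W)<\mathrm{SMMR}_{k^T-1}(W)$.*

**Proof.** If $R$ is pairwise, then so is every member of $\mathcal W(R)$, and Theorem 4 applies. The other case is proved in Appendix A. □

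By Proposition 1, sets of size $k^T$ always match $T$ choice queries. The size required over a class $\mathcal W(R)$ is therefore either at most $m$ or exactly $k^T$.

### 3.4. Illustration

**Example 1.** Let $X=\{0,\dots,26\}$ and $W=\{u:|u(x)-u(y)|\le|x-y|\text{ for all }x,y\}$, with $k=T=2$. Here $\mathrm{SMR}(S;W)$ is the largest distance from an item to $S$ (see Observation 8). The optimal sets of sizes $2$, $3$ and $4$ have regret $7$, $4$ and $3$. Proposition 1 places $\mathrm{WR}^*_{2,2}$ between $3$ and $4$. Theorem 4 shows that it equals $4$, attained by a knockout on the unique optimal triple $\{4,13,22\}$.

The set must be chosen for the horizon. Every run is consistent with the floor $\alpha=0$, so by Lemma 3 an optimal policy has footprint $\{4,13,22\}$ on every run. Either item in its first query may be rejected, so both belong to this triple. Such pairs have regret $9$ or $13$. Opening with an optimal recommendation pair is therefore strictly suboptimal.

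### 3.5. Algorithms

**Observation 8.** *If $W$ is pairwise and $c$ is as in Proposition 2, then $\mathrm{SMR}(S;W)=\max_y\min_{x\in S}c(y,x)$.*

**Proof.** Every $u\in W$ satisfies $u(y)-u(S)\le\min_{x\in S}c(y,x)$. Equality holds for $u=-c(y,\cdot)$, which lies in $W$ by the triangle inequality. □

For pairwise spaces, optimization over adaptive query trees is thus a single $m$-center problem.

When $c$ is a metric, the setwise chain of adversaries heuristic of [14] is farthest-point traversal. By Gonzalez's theorem [7], its first $n$ items have covering radius at most twice the optimum, for every $n$. Introducing them in order, $k-1$ at a time against the current winner, gives regret at most $2\,\mathrm{WR}^*_{k,T}(W)$ for all $T$ at once. Approximating $\mathrm{WR}^*_{k,T}$ within any smaller factor is NP-hard, because this is so for the metric $m$-center problem [8].

## 4. Bayesian Recommendation Sets and Sequential Elicitation

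We follow the same plan, now with a random floor. In this section we assume $|X|\ge m$.

### 4.1. Response Models

Responses are independent given $u$.

**Definition 6.** A response model is *monotone* if the probability of each response depends only on the utilities of the displayed items, and is nondecreasing in the utility of that response's winner.

The noiseless model is monotone when ties are broken uniformly or by a fixed priority. So are the constant noise and logistic models of [14], probit choice, and Plackett–Luce ranking.

For a fixed policy, let $P(h\mid u)$ be the probability of the run $h$, and let $D(h)$ be its footprint.

**Observation 9.** *Under a monotone model, $P(h\mid u)$ is nondecreasing in $u(x)$ for every $x\notin D(h)$.*

**Proof.** It is a product of response probabilities and factors that do not depend on $u$. In each query, $x$ is either absent or the winner. □

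### 4.2. Beliefs with a Floor

**Definition 7.** A belief is *ordered* if there are a fixed numbering $x_1,x_2,\dots$ of the items and a latent variable $Z$, possibly trivial, with the following property. Given $Z$, the utilities are independent, and $u(x_i)$ stochastically dominates $u(x_{i+1})$. A belief is *dichotomous* if all utilities lie in $\{0,1\}$.

Ordered beliefs include every model $u(x)=\mu_x+\varepsilon_x$ with i.i.d. tastes $\varepsilon_x$. The taste distribution and the means may be unknown, provided the order of the means is known. Dichotomous beliefs allow any correlation among items.

**Definition 8.** A belief $\theta$ has a *floor at level $t$* if $u\sim\theta$ can be coupled with a random function $\alpha\le u$ such that, for $B=\{x:u(x)>t\}$:

1. $\alpha=u$ outside $B$; and
2. $\alpha$ is independent of $B$.

**Proposition 10.** *A belief with independent utilities has a floor at every level. A dichotomous belief has a floor at level $0$.*

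**Proof.** In the dichotomous case, take $\alpha=0$.

In the independent case, put $\alpha(x)=u(x)$ if $u(x)\le t$. Otherwise draw $\alpha(x)$ afresh from the law of $u(x)$ conditioned on $u(x)\le t$, or put $\alpha(x)=t$ if that event is null. The law of $\alpha(x)$ does not depend on whether $x\in B$. The pairs $(\alpha(x),\mathbf 1\{x\in B\})$ are independent across items, so $\alpha$ is independent of $B$. □

### 4.3. The Connection between EUS and Sequential EPU

**Lemma 11 (Bayesian Floor Lemma).** *Let $\theta$ have a floor at level $t$. Under any monotone response model, every policy with footprint at most $n$ satisfies*

$$P(u(Y)>t)\le\max_{|S|\le n}P(u(S)>t).$$

**Proof.** Fix a run $h$. On the event $B\cap D(h)=\emptyset$, its recommendation has utility at most $t$. On the same event, $u=\alpha$ on $D(h)$ and $u\ge\alpha$ elsewhere, so $P(h\mid u)\ge P(h\mid\alpha)$ by Observation 9. Hence

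$$\begin{aligned}
P(u(Y)\le t)&\ge\sum_h\mathbb E\big[P(h\mid \alpha)\,\mathbf 1\{B\cap D(h)=\emptyset\}\big]\\
&=\sum_h\mathbb E\big[P(h\mid\alpha)\big]\;P\big(u(D(h))\le t\big)\\
&\ge\min_{|S|\le n}P(u(S)\le t).
\end{aligned}$$

The equality uses the independence of $\alpha$ and $B$. The last step uses $\sum_hP(h\mid\alpha)=1$. □

To recover the result of [15], let $\alpha$ be i.i.d. uniform on $(0,1)$, let $B$ be an independent uniformly random $r$-set, and take $u=\alpha+\mathbf 1_B$ and $t=1$.

**Theorem 12.** *Let $\theta$ be ordered or dichotomous, and let $S^*$ be an optimal recommendation set of size $m$. Then:*

- *under any monotone response model, every policy with footprint at most $m$ satisfies $P(u(Y)>t)\le P(u(S^*)>t)$ for all $t$;*
- *with noiseless responses, a knockout on $S^*$ is an optimal $(k,T)$-policy, and*

$$\mathrm{EPU}^*_{k,T}(\theta)=\mathrm{EUS}^*_{1+T(k-1)}(\theta).$$

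**Proof.** For a dichotomous belief, only the level $0$ matters, and $P(u(S)>0)=\mathrm{EUS}(S;\theta)$. Lemma 11 gives the first claim.

For an ordered belief, let $S_0=\{x_1,\dots,x_m\}$. Given $Z$, the product

$$P(u(S)\le t\mid Z)=\prod_{x\in S}P(u(x)\le t\mid Z)$$

is minimized over $|S|\le m$ by $S_0$, for every $t$. Apply Lemma 11 conditionally on $Z$ and average. This shows that $u(S_0)$ stochastically dominates $u(Y)$. It also dominates $u(S^*)$, whose mean is at least as large, so $u(S_0)$ and $u(S^*)$ have the same law.

The second claim follows because a noiseless knockout on $S^*$ yields $u(S^*)$. □

For an ordered belief, the *ladder* first displays $x_1,\dots,x_k$. In each later round it displays the last winner together with the next $k-1$ items.

**Corollary 13.** *Let $\theta$ be ordered and responses noiseless. At every round $j\le T$:*

- *the utility of the ladder's winner stochastically dominates that of the item recommended by any $(k,j)$-policy;*
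- *the displayed set is almost surely an optimal recommendation set of size $k$ for the current posterior.*

**Proof.** The first $j$ rounds form a knockout on the first $1+j(k-1)$ items, so Theorem 12 gives the first claim. Suppose the second fails after a history of positive probability. Display a better set after that history, and recommend the winner of round $j$. This $(k,j)$-policy has greater expected utility than the ladder, contradicting the first claim. □

Recommending the item just selected is itself a policy. The ladder therefore also maximizes the expectation of every nonnegatively weighted sum of the utilities selected along the way. For ordered beliefs, exploration and exploitation do not conflict at any horizon.

There is also a counterpart of Corollary 5.

**Corollary 14.** *For every belief $\theta$ with utilities in $[0,1]$, the least value of $\mathrm{EPU}^*_{k,T}(\theta')$ over beliefs $\theta'$ with $\mathrm{EUS}(\cdot;\theta')=\mathrm{EUS}(\cdot;\theta)$ is $\mathrm{EUS}^*_m(\theta)$.*

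**Proof.** Proposition 1 gives the lower bound. Let $\tau$ be an independent uniform variable on $[0,1]$, and let $\theta'$ be the law of $x\mapsto\mathbf 1\{u(x)>\tau\}$. This belief is dichotomous and has the same EUS, so Theorem 12 gives equality. □

### 4.4. Logistic Noise

Under the logistic model, the user selects a displayed item $x$ with probability proportional to $e^{\gamma u(x)}$. By [14, Theorem 30], for any fixed utilities of $k$ displayed items, the expected utility of her selection is within

$$\Delta=\gamma^{-1}\mathcal L\big((k-1)/e\big)$$

of their maximum. Here $\mathcal L$ is the Lambert W function.

**Theorem 15.** *Let $\theta$ and $S^*$ be as in Theorem 12. Under logistic responses, some knockout on $S^*$ has expected utility at least*

$$\mathrm{EPU}^*_{k,T}(\theta)-\lceil\log_km\rceil\,\Delta,$$

*while no $(k,T)$-policy has expected utility above $\mathrm{EPU}^*_{k,T}(\theta)$.*

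**Proof.** The upper bound follows from Theorem 12.

For the lower bound, start from one node and split a shallowest leaf into $k$ children, $T$ times. The tree has $m$ leaves and depth $\lceil\log_km\rceil$. Place $S^*$ at the leaves, and at each internal node display the winners of its children.

Fix $u$ and follow the path from a best item of $S^*$ to the root. At each step, the winner's expected utility falls by at most $\Delta$. Averaging over $u$ gives at least $\mathrm{EUS}^*_m(\theta)-\lceil\log_km\rceil\Delta$, and Theorem 12 finishes the proof. □

For $T=1$ this agrees with the bound in [3, Theorem 2].

### 4.5. Independent Beliefs that Are Not Ordered

**Theorem 16.** *Let $F$ and $G$ be distribution functions with positive continuous densities on $\mathbb R$, neither of which stochastically dominates the other. Let $v_1,v_3\sim F$ and $v_2,v_4\sim G$ be independent. For some bounded, strictly increasing $\varphi$, the four-item belief $u(x_i)=\varphi(v_i)$ satisfies $\mathrm{EPU}^*_{2,2}>\mathrm{EUS}^*_3$.*

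**Proof.** Let $p(t)=P(v_1>v_2\mid v_1,v_2\le t)$. We first find $s$ and $t$ with $F(s)<G(s)$, $F(t)>G(t)$ and $p(s)\ne p(t)$.

The open sets $\{F<G\}$ and $\{F>G\}$ are both nonempty. If no such pair exists, $p$ equals one constant $p_0$ on their union. Differentiating $\int_{-\infty}^tG\,dF=p_0F(t)G(t)$ there gives $(1-p_0)F'/F=p_0G'/G$. Integrate from $t$ to the right endpoint of its component, possibly $+\infty$, where $F$ and $G$ share a value $q$. We obtain

$$(1-p_0)\ln\frac q{F(t)}=p_0\ln\frac q{G(t)}.$$

Both logarithms are positive. So a point of $\{F<G\}$ forces $p_0>1/2$, and a point of $\{F>G\}$ forces $p_0<1/2$. This contradiction proves that $s$ and $t$ exist.

Now put $\varphi_0(v)=\lambda\mathbf 1\{v>s\}+\mu\mathbf 1\{v>t\}$, where

$$\lambda^{-1}=F(s)G(s)\big(G(s)-F(s)\big),\qquad \mu^{-1}=F(t)G(t)\big(F(t)-G(t)\big).$$

Let $d=\varphi_0(\max(v_1,v_2,v_3))-\varphi_0(\max(v_1,v_2,v_4))$. By independence,

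$$\mathbb E[d\,\mathbf 1\{v_1>v_2\}]=p(s)-p(t),\qquad \mathbb E[d\,\mathbf 1\{v_1<v_2\}]=p(t)-p(s).$$

Thus $\mathbb E\,d=0$, and by symmetry all four triples have the same value under $\varphi_0$.

Compare $x_1$ with $x_2$. Then compare the winner with $x_3$ or $x_4$, whichever is better for the observed outcome. Measured by $\varphi_0$, this policy beats every triple by $|p(s)-p(t)|$. Finally, take $\varphi=\varphi_0+\epsilon F$ with $0<\epsilon<|p(s)-p(t)|$. The responses then follow the $v_i$, and the advantage remains positive. □

Together, Theorems 12 and 16 give a characterization. A family of such distributions yields the equivalence, for all independent beliefs drawn from it and all bounded strictly increasing rescalings, if and only if it is totally ordered by stochastic dominance.

Without ordering, a constant factor survives. The rounding below is the standard one from stochastic probing [1, 2, 6], and the last part is the greedy argument of [11]. The new step is to charge a policy only for its footprint.

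**Theorem 17.** *Let the utilities be independent and nonnegative. Let $V$ be the expected utility of any policy with footprint at most $m$, under any monotone response model. Then $\mathrm{EUS}^*_m\ge(1-1/e)V$. With noiseless responses, displaying an optimal recommendation set of size $k$ in each of $T$ rounds, and recommending the last winner, yields at least $(1-1/e)^2V$.*

**Proof.** Put $y_x=P(x\in D)$ and $q_x(t)=P(u(x)>t)$, so that $\sum_xy_x\le m$. By Observation 9, $P(x\notin D\mid u)$ is nondecreasing in $u(x)$. Independence then gives $P(x\in D,\ u(x)>t)\le y_xq_x(t)$. Since $Y\subseteq D$,

$$P(u(Y)>t)\le\min\Big\{1,\sum_xy_xq_x(t)\Big\}.$$

Using $1-e^{-a}\ge(1-1/e)\min\{1,a\}$, we obtain

$$\Phi(y):=\int_0^\infty\Big[1-\prod_x\big(1-y_xq_x(t)\big)\Big]dt\ \ge\ (1-1/e)V.$$

The function $\Phi$ is nondecreasing on $[0,1]^X$. It is convex along any line that transfers mass between two coordinates. Raise $y$ until its sum is $m$, then transfer mass between fractional coordinates without decreasing $\Phi$. This ends at the indicator of an $m$-set $S$, where $\Phi=\mathrm{EUS}(S;\theta)$. The first claim follows.

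For the second, let $E=\mathrm{EUS}^*_m$, attained by an $m$-set $S^*$. Let $g_j$ be the expected utility of the winner of round $j$. Comparison with a random $k$-subset of $S^*$ gives $g_1\ge(k/m)E$. Comparison with the last winner plus a random $(k-1)$-subset of $S^*$ gives $g_{j+1}\ge g_j+\frac{k-1}m(E-g_j)$. Hence

$$E-g_T\le E\Big(1-\frac km\Big)\Big(1-\frac{k-1}m\Big)^{T-1}\le E/e.\qquad\square$$

### 4.6. Illustration

**Example 2.** Let $u(x_i)=\mu_i+\varepsilon_i$, where $\mu_1\ge\mu_2\ge\cdots$ and the $\varepsilon_i$ are i.i.d. Gumbel variables with mean zero and unit scale. Theorem 12 solves the sequential problem in closed form:

$$\mathrm{EPU}^*_{k,T}=\ln\sum_{i\le m}e^{\mu_i}.$$

If all $\mu_i=0$ and there are at least $k^T$ items, the value is $\ln(1+T(k-1))$. Counting responses gives only the upper bound $T\ln k$.

## 5. Future Directions, Extensions and Related Work

Theorem 7 follows the style of results that classify constraint languages by their closure operations [9]. It concerns classes of utility spaces. A particular non-pairwise space can still satisfy the equivalence, as Corollary 5 shows, and we do not characterize all such spaces. We also have no comparable dichotomy for correlated Bayesian beliefs.

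We do not claim that the constants in Theorems 15 and 17 are optimal. It would be useful to know whether a regret-based equivalence survives a bounded number of incorrect responses, perhaps for recommendation sets that cover each user several times.

## 6. Conclusions

The equivalence between optimal recommendation sets and optimal queries extends beyond one step. For utility spaces with a floor, and for ordered or dichotomous beliefs, $T$ adaptive queries of size $k$ are worth exactly one recommendation set of size $1+T(k-1)$, and a knockout on that set is optimal. Under minimax regret, admitting any constraint type beyond difference bounds allows adaptivity to reach its full exponential advantage.

## Appendix A. Proof of the Dichotomy

We prove the second case of Theorem 7. Assume that $R$ is not pairwise.

**Step 1: $R$ is not closed under both $\vee$ and $\wedge$.** This fact is familiar from the theory of L-convex sets [10], and we include the short proof.

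Suppose $R$ is closed under both. Let $c(j,i)=\max_{r\in R}(r_j-r_i)$, and let $g$ satisfy $g_j-g_i\le c(j,i)$ for all $i,j$. By adding constants to maximizers, choose $r^{ij}\in R$ with $r^{ij}_j=g_j$ and $r^{ij}_i=g_j-c(j,i)\le g_i$. Then $g=\bigvee_j\bigwedge_ir^{ij}\in R$. So $R$ is pairwise, a contradiction.

**Step 2: a reduction.** Take the complete $k$-ary tree of depth $T$, with a variable $s_\nu$ at each node $\nu$. A *descent* starts at the root and repeatedly moves to a child with the largest variable.

We will construct a finite system of difference bounds and $R$-constraints, on these variables and some auxiliary ones, together with numbers $0<\eta\le K$, such that:

- (i) for each leaf $\ell$, some solution has $s_\ell=K$ and $s_{\ell'}=0$ at all other leaves;
- (ii) in every solution, if a descent ends at $\ell$, then $s_{\ell'}-s_\ell\le K-\eta$ for all leaves $\ell'$.

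This suffices. Choose $L$ so that any two variables differ by at most $L$ in each of the $k^T$ solutions in (i), and add these bounds to the system. Create one item per variable. Its utility equals the variable if it belongs to a leaf, and equals the variable minus $L$ otherwise. The resulting space $W$ lies in $\mathcal W(R)$, and no other item is ever better than a leaf item.

Siblings have the same offset, so a descent can be carried out by $T$ choice queries of size $k$. By (ii), its regret is at most $K-\eta$. A set of fewer than $k^T$ items omits some leaf, and by (i) its regret is at least $K$.

**Step 3: the case where $f,g\in R$ and $f\vee g\notin R$.** Translating $R$ changes only the offsets, so assume $f\vee g=0\notin R$. Let $I=\{i:f_i<0\}$, and let $J$ be its complement. Then $g=0$ on $I$ and $f=0$ on $J$. Put $K=\max(\|f\|_\infty,\|g\|_\infty)$. Let $\eta\in(0,K]$ be the sup-norm distance from $0$ to the closed set $R$.

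Introduce a variable $z$. Require $0\le s_\nu-z\le K$ at every node, and require each node's variable to be at most its parent's. For each unordered pair of sibling variables, named $a$ and $b$, introduce new variables $r_1,\dots,r_p$ with

$$r\in R,\qquad a-K\le r_i\le z\ \ (i\in I),\qquad b-K\le r_i\le z\ \ (i\in J).$$

By adding a constant to all variables, we may assume $z=0$.

These conditions allow $(a,b)=(0,K)$ and $(0,0)$ with $r=f$, and allow $(K,0)$ with $r=g$. Setting $s=K$ on the path to $\ell$ and $s=0$ elsewhere proves (i).

If both $a$ and $b$ exceeded $K-\eta$, we would have $\|r\|_\infty<\eta$, which is impossible. So every child passed over in a descent has value at most $K-\eta$, and so does every leaf below it. Since $s_\ell\ge0$, this proves (ii).

**Step 4: the case where $f,g\in R$ and $f\wedge g\notin R$.** Translate so that $f\wedge g=0\notin R$. Let $I=\{i:f_i>0\}$, and let $J$ be its complement. Again $g=0$ on $I$ and $f=0$ on $J$. Both index sets are nonempty because $f,g\ne0$. Define

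$$U=\{(a,b):\text{ some }r\in R\text{ has }0\le r_i\le a\text{ on }I\text{ and }0\le r_i\le b\text{ on }J\}.$$

This is a closed, upward-closed subset of the nonnegative quadrant. It contains $(\|f\|_\infty,0)$ and $(0,\|g\|_\infty)$, but not $(0,0)$. Hence $h(a)=\min\{b:(a,b)\in U\}$ is finite, nonincreasing and right-continuous on $[0,\infty)$, with $h(0)>0=h(\|f\|_\infty)$. Put

$$\beta=h(0)/2,\qquad a_0=\inf\{a:h(a)<\beta\}>0,\qquad b_0=\lim_{a\uparrow a_0}h(a)\ge\beta.$$

Let $\Gamma(a,b;z)$ be the condition $(a_0+a-z,\ b_0+b-z)\in U$. We view it as a gate with inputs $a,b$ and output $z$. Since $R$ is invariant under constants, the gate is expressed by new variables $r$ with

$$r\in R,\qquad z\le r_i\le a_0+a\ \ (i\in I),\qquad z\le r_i\le b_0+b\ \ (i\in J).$$

It has three properties.

1. $\Gamma(a,b;z)$ implies $z\le\max(a,b)$, because $h\ge b_0$ on $[0,a_0)$.
2. $\Gamma(0,0;0)$ holds, because $h(a_0)\le b_0$.
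3. For each $\delta>0$, both $\Gamma(\delta,0;\delta')$ and $\Gamma(0,\delta;\delta')$ hold for all sufficiently small $\delta'>0$. The first follows from $h(a_0+\delta/2)<\beta\le b_0$. The second follows from $h(a_0-\delta')\to b_0$ as $\delta'\downarrow0$.

At each internal node $\nu$, with children $\nu_1,\dots,\nu_k$, impose $\Gamma(e_{j-1},s_{\nu_j};e_j)$ for $j=2,\dots,k$. Here $e_1=s_{\nu_1}$, $e_k=s_\nu$, and the other $e_j$ are new variables. The gates form a binary tree above the leaves.

For a leaf $\ell$, set $s_\ell=1$ and set the other leaves to $0$. Working upward, properties 2 and 3 let us give a positive output to each gate above $\ell$ and output $0$ to every other gate. Let $\eta\in(0,1]$ be the least positive node value in these $k^T$ solutions. Add the bounds

$$s_\ell-s_\nu\le1-\eta\qquad\text{for every leaf }\ell\text{ and ancestor }\nu\text{ of }\ell.$$

All $k^T$ solutions satisfy them, so (i) holds with $K=1$.

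Finally, take any solution and a descent ending at $\ell$. By property 1, the values along the descent never decrease. Any other leaf $\ell'$ lies at or below a child $\nu$ that was passed over, and that child satisfies $s_\nu\le s_\ell$. Therefore

$$s_{\ell'}\le s_\nu+1-\eta\le s_\ell+1-\eta,$$

which is (ii). □
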